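# A Short Proof of Staib's Necessary Optimality Conditions, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

## 1 Introduction and Definitions

If the state equation of a control problem is treated as a constraint, the adjoint state becomes a Lagrange multiplier. *Staib* [13] follows this route for nonsmooth cost functionals. The main result of that paper is a Kuhn–Tucker theorem in normed spaces [13, Theorem 2.4], under a constraint qualification of *Guignard* type [4]. It is used there to obtain an adjoint equation and a maximum principle for a nonlinear parabolic problem [13, Theorem 3.2].

We derive both results directly from one Hahn–Banach lemma. The larger saving is in the control problem, where the adjoint state is found by factoring a linear functional through the linearized state operator. This removes the Kuhn–Tucker theorem, the weak* topology and the closedness theorems for dual cones from that proof. Remark 3.6 compares the argument with earlier work and credits its ingredients.

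Neither theorem is true word for word, so we say exactly what is proved.

- **Section 2** treats the Kuhn–Tucker theorem. Part (b), on Gâteaux-differentiable constraints, is proved as stated in [13]. In part (a) we require the *convex hulls* of the multiplier sets to be weak* closed. The original proof uses this, and Example 2.3 shows that closedness of the sets themselves is not enough.
- **Section 3** treats the control problem with a convex control set. We add the tangential inclusion on which the original proof rests; without it the theorem fails (Example 3.4). Alternatively, it suffices that the linearized equations are uniformly solvable near the optimal state, and then the control set need not have interior points. The subgradient of the running cost is taken jointly in state and control, since partial subgradients can fail (Example 3.5).

**Definition 1.1** Let $X$ be a real normed space and let $f:X\to\mathbb R$ be Lipschitz near $x$. Following [13], $Df(x,\cdot)$ is the directional derivative if this exists and is sublinear. Otherwise it is Clarke's derivative
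$$f^\circ(x,h)=\limsup_{v\to x,\ \theta\downarrow0}\theta^{-1}\big(f(v+\theta h)-f(v)\big).$$
In both cases $\varrho=Df(x,\cdot)$ is continuous and sublinear, and
$$\limsup_{\theta\downarrow0}\theta^{-1}\big(f(x+\theta h)-f(x)\big)\le\varrho(h)\qquad\forall\,h\in X.\tag{1}$$
We put $\partial f(x)=\{x^*\in X^*\mid x^*\le Df(x,\cdot)\}$.

If $g$ maps $X$ into an ordered locally convex space and has a sublinear directional derivative $Dg(x,\cdot)$, then $\partial g(x)$ is the set of continuous linear operators $L\le Dg(x,\cdot)$. For a Gâteaux-differentiable $g$ its only element is the derivative.

**Definition 1.2** The *contingent cone* $T(S,x)$ consists of the limits of sequences $h_n$ with $x+\theta_nh_n\in S$ for some $\theta_n\downarrow0$. For convex $S$ we write $K(S,x)=\bigcup_{\lambda\ge0}\lambda(S-x)$. The *dual cone* $K^*$ of a cone $K$ consists of the continuous linear functionals that are nonnegative on $K$. We adjoin $0$ to every cone.

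The proofs use four standard facts (see [12] for the first three and [2] for the last).

- *Hahn–Banach.* A real-valued sublinear function has a linear minorant.
- *Separation.* If $M$ is a closed convex cone in a locally convex space and $a\notin M$, some element of $M^*$ is negative at $a$. On $X^*$ with the $w^*$-topology, the continuous functionals are the evaluations at points of $X$.
- *Open mapping.* A bounded linear surjection between Banach spaces is open.
- *Ekeland's principle.* Let $e\ge0$ be continuous on a complete metric space, let $a$ be a point of it, and let $\varepsilon>0$. Then some $w$ satisfies $e(w)+\varepsilon\,d(w,a)\le e(a)$ and $e(w)\le e(w')+\varepsilon\,d(w',w)$ for all $w'$.

## 2 Necessary Optimality Conditions

**Lemma 2.1** *Let $x$ minimize $f$ on $S\subseteq X$, let $f$ be Lipschitz near $x$, and let $\varrho$ be a continuous sublinear function satisfying (1). For every convex cone $K\subseteq T(S,x)$ there is $f^*\in K^*$ with $f^*\le\varrho$.*

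**Proof.** Let $k\in K$, and choose $k_n\to k$ and $\theta_n\downarrow0$ with $x+\theta_nk_n\in S$. If $\lambda$ is the Lipschitz constant, then for large $n$
$$0\le\frac{f(x+\theta_nk_n)-f(x)}{\theta_n}\le\frac{f(x+\theta_nk)-f(x)}{\theta_n}+\lambda\|k_n-k\|.$$
Hence $\varrho(k)\ge0$, and so $\varrho(h+k)\ge-\varrho(-h)$ for all $h$. The function
$$\varrho_K(h):=\inf_{k\in K}\varrho(h+k)$$
is therefore finite, and it is sublinear because $K$ is a convex cone. Let $f^*$ be a linear minorant of $\varrho_K$. Then $f^*\le\varrho$, so $f^*$ is continuous. For $k\in K$ we have $f^*(-k)\le\varrho(-k+k)=0$. ◇

Now let $Z_1,Z_2$ be ordered locally convex spaces, and let $g_i:X\to Z_i$, $D_i\subseteq Z_i$ and $S_0\subseteq X$ be given. The feasible set is
$$S=\{v\in S_0\mid g_1(v)\in D_1,\ g_2(v)\in D_2\}.$$
Let $x\in S$, and suppose that $\partial g_1(x)$ and $\partial g_2(x)$ are defined and nonempty. In the notation of [13], for $i=1,2$,
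$$\begin{aligned}
J_0&=\overline{\mathrm{co}}\,T(S_0,x), & J_i&=\{h\in X\mid Lh\in P_i\ \ \forall\,L\in\partial g_i(x)\},\\
P_i&=\overline{\mathrm{co}}\,T(D_i,g_i(x)),\quad & H_i&=\{z^*\circ L\mid z^*\in P_i^*,\ L\in\partial g_i(x)\}.
\end{aligned}$$

**Theorem 2.2** (Kuhn–Tucker Theorem) *Let $x$ minimize $f$ on $S$, and let $f$ be Lipschitz near $x$. Assume that some convex cone $K\subseteq T(S,x)$ satisfies $K^*=J_0^*+J_1^*+J_2^*$.*

*(a) Let $\mathrm{co}\,H_1$ and $\mathrm{co}\,H_2$ be $w^*$-closed. Then there are $f^*\in\partial f(x)$, finitely many $L^i_j\in\partial g_i(x)$ and $z^*_{i,j}\in P_i^*$, and weights $\alpha_j,\beta_j\ge0$ with $\sum\alpha_j=\sum\beta_j=1$, such that*
$$f^*(h)-\sum_j\alpha_j\,z^*_{1,j}(L^1_jh)-\sum_j\beta_j\,z^*_{2,j}(L^2_jh)\ge0\qquad\forall\,h\in J_0.\tag{2}$$

*(b) Let $D_1=-C$ for a closed convex cone $C$, and let $D_2=\{0\}$. Let $g_1,g_2$ be Gâteaux-differentiable at $x$, and let $H_1,H_2$ be $w^*$-closed. Then there are $f^*\in\partial f(x)$, $z_1^*\in-C^*$ and $z_2^*\in Z_2^*$ with $z_1^*(g_1(x))=0$ and*
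$$f^*(h)-z_1^*(Dg_1(x,h))-z_2^*(Dg_2(x,h))\ge0\qquad\forall\,h\in J_0.\tag{3}$$

**Proof.** (a) Lemma 2.1 gives $f^*\in\partial f(x)\cap K^*$. Write $f^*=x_0^*+x_1^*+x_2^*$ with $x_i^*\in J_i^*$. Suppose that $x_i^*\notin\mathrm{co}\,H_i$ for $i=1$ or $2$. Separation from this $w^*$-closed convex cone gives $h\in X$ with
$$x_i^*(h)<0\le z^*(Lh)\qquad\forall\,z^*\in P_i^*,\ L\in\partial g_i(x).$$
Since $P_i$ is a closed convex cone, the second inequality means $h\in J_i$, which contradicts the first. Thus $x_i^*\in\mathrm{co}\,H_i$ for $i=1,2$, and (2) is the statement $f^*-x_1^*-x_2^*\in J_0^*$.

(b) Here $H_i=P_i^*\circ Dg_i(x,\cdot)$ is convex, so (a) gives (3) with $z_i^*\in P_i^*$. The cone $P_1$ contains $-C-g_1(x)$. Since $g_1(x)\in-C$, it contains $-C$ and $\pm g_1(x)$. Hence $z_1^*\in-C^*$ and $z_1^*(g_1(x))=0$. ◇

In [13], part (a) is stated for $w^*$-closed $H_i$, although the proof of Lemma 2.2 there uses closedness of $\mathrm{co}\,H_i$. The difference matters.

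**Example 2.3** Take $X=S_0=C^1[0,1]$, $Z_1=Z_2=\mathbb R$, $g_1=0$, $D_1=(-\infty,0]$, $D_2=\{0\}$ and
$$f(v)=v'(0),\qquad g_2(v)=\max_{[0,1]}v^++\|v\|_X^2 .$$
Then $S=\{0\}$, so $x=0$ is optimal. We have $Dg_2(0,h)=\max h^+$, and $\partial g_2(0)$ consists of the positive functionals $L$ with $L(1)\le1$.

Let $M$ be the $w^*$-closed cone of all positive functionals. Both $H_1=\{0\}$ and $H_2=M\cup(-M)$ are $w^*$-closed. Point evaluations belong to $\partial g_2(0)$, so $J_2=\{0\}$, and $K=\{0\}$ satisfies the constraint qualification.

As $J_0=X$, (2) would make $h\mapsto h'(0)$ a linear combination of elements of $\partial g_2(0)$. This is impossible, because these elements are bounded in the supremum norm and $h\mapsto h'(0)$ is not.

**Remark 2.4** Each of the two steps of the proof is a special case of the theorem at $x=0$. If $g_1=g_2=0$, $S_0$ is a closed convex cone and $f$ is sublinear, the theorem is the minorant statement in Lemma 2.1. If $S_0=X$ and the data in (b) are linear, it is the Farkas lemma. So every proof of Theorem 2.2 also proves these two facts.

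## 3 Optimal Control Problem

Let $\Omega\subseteq\mathbb R^n$ be bounded and open, $I=[0,b]$ and $Q=\Omega\times I$. We use the setting of [13] and make its tacit conventions explicit.

The spaces $V\subseteq H\subseteq V^*$ are separable and reflexive, with continuous dense embeddings. The space $V$ embeds continuously in $W_0^{1,1}(\Omega)$, and the pairing $\langle\cdot,\cdot\rangle$ extends integration over $\Omega$. For conjugate exponents $1<p,q<\infty$, the Banach space $W$ embeds continuously in
$$\{y\in L^p(I;V)\mid y_t\in L^q(I;V^*)\}.$$
It contains all functions $\chi(t)v$ with $\chi\in C^1(I)$ and $v\in V$. The traces $y\mapsto y(0)$ and $y\mapsto y(b)$ are continuous from $W$ to $H$.

Let $U=L^s(Q)$ with $1\le s\le\infty$, let $U_0\subseteq U$ be convex, and put $Z=L^q(I;V^*)\times H$.

**Problem (P):** Minimize
$$f(y,u)=f_1(y(b))+f_2(y,u),\qquad f_2(y,u)=\int_IF(y(t),u(t),t)\,dt,$$
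over the set $S$ of pairs $(y,u)\in W\times U_0$ with
$$g(y,u):=\big(y_t-\operatorname{div}G(y,\nabla y)+B(u),\ y(0)-y_0\big)=0 .$$
The sign of $B$ is that of the weak formulation (34) in [13]. The hypotheses of [13] take the following form.

**(A0)** The functions $G$ and $B$ are differentiable with bounded difference quotients. The spaces fit them, in the sense that $g:W\times U\to Z$ is well defined, continuous in $y$, and has the Gâteaux derivative $(h,k)\mapsto L_yh+E_uk$. Here
$$L_yh=(h_t+A_y(t)h,\ h(0)),\qquad E_uk=(B'(u)k,\ 0),$$
$$\langle A_y(t)h,v\rangle=\int_\Omega\big[D_1G(y,\nabla y)h+D_2G(y,\nabla y)\nabla h\big]\cdot\nabla v\,dx,$$
and $A_y(t):V\to V^*$ is bounded uniformly in $t$. The functional $f_1$ is locally Lipschitz on $H$, and $f_2$ is locally Lipschitz on $L^p(I;V)\times L^\sigma(Q)$ for some finite $\sigma\in[1,s]$.

For $V=W_0^{1,r}(\Omega)$, $H=L^2(\Omega)$ and $p,r,s\ge2$, the spaces fit by dominated convergence.

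**(A1)** The pair $(y,u)$ solves (P). We write $L$, $E$, $A$ for $L_y$, $E_u$, $A_y$.

**(A2′)** The set $U_0$ has interior points, and $L:W\to Z$ is surjective.

The proof in [13] infers the following tangential inclusion from (A2′). That inference is not valid, so we list the inclusion separately.

**(T)** If $Lh+Ek=0$, then $(h,k)\in T\big(g^{-1}(0),(y,u)\big)$.

Both (A2′) and (T) may be replaced by a condition on linear equations alone.

**(R)** There are $c,\delta>0$ such that, whenever $\|w-y\|_W\le\delta$ and $\zeta\in Z$, the equation $L_wd=\zeta$ has a solution with $\|d\|_W\le c\|\zeta\|_Z$.

**Lemma 3.1** *Assume (A0) and (A1). Assume either (A2′) and (T), and put $U_1=\operatorname{int}U_0$, or (R), and put $U_1=U_0$. Then $(h,k)\in T(S,(y,u))$ whenever*
$$u+k\in U_1\quad\text{and}\quad Lh+Ek=0.\tag{4}$$

**Proof.** In the first case, (T) gives $(h_n,k_n)\to(h,k)$ and $\theta_n\downarrow0$ with $g(y+\theta_nh_n,u+\theta_nk_n)=0$. For large $n$ we have $u+k_n\in U_0$, hence $u+\theta_nk_n\in U_0$ by convexity.

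In the second case, let $\theta>0$ be small. Apply Ekeland's principle on the closed $\delta$-ball about $y$, with
$$e(w)=\|g(w,u+\theta k)\|,\qquad a=y+\theta h,\qquad\varepsilon=1/(2c).$$
By (4), $e(a)=o(\theta)$. The resulting point is therefore $w=y+\theta h+o(\theta)$, which is interior to the ball. Choose $d$ with $L_wd=-g(w,u+\theta k)$ and $\|d\|\le c\,e(w)$. As $\tau\downarrow0$,
$$e(w)\le e(w+\tau d)+\tfrac{\tau}{2}e(w)=\big(1-\tfrac{\tau}{2}\big)e(w)+o(\tau).$$
Hence $e(w)=0$. So $(w,u+\theta k)\in S$, and $\theta^{-1}(w-y)\to h$. ◇

**Theorem 3.2** (Necessary Conditions) *Assume (A0) and (A1), and either (A2′) together with (T), or (R). Then there are $\phi_y\in\partial f_1(y(b))$, $(\psi_y,\psi_u)\in\partial f_2(y,u)$, $z\in L^p(I;V)$ and $z_0\in H^*$ with the following properties. The function $z$ is absolutely continuous with values in $V^*$, and*
$$-z_t+A(t)^*z=\psi_y,\qquad z(b)=\phi_y,\qquad z(0)=z_0.\tag{5}$$
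*The function $m=\psi_u-B'(u)z$ satisfies*
$$\int_I\int_\Omega mk\,dx\,dt\ge0\qquad\forall\,k\in K(U_0,u).\tag{6}$$
*If $U_0=\{v\mid|v|\le1\text{ a.e.}\}$, then almost everywhere in $Q$*
$$mu=\min_{|\alpha|\le1}m\alpha.\tag{7}$$
*In particular, $u=1$ where $m<0$, and $u=-1$ where $m>0$.*

**Proof.** The pairs (4) generate a convex cone $K$, and $K\subseteq T(S,(y,u))$ by Lemma 3.1. The map $j(h,k)=(h(b),h,k)$ is linear and continuous from $W\times U$ to $H\times L^p(I;V)\times L^\sigma(Q)$. Thus $jK\subseteq T(jS,j(y,u))$. Apply Lemma 2.1 in this product space, with
$$\varrho(a,h,k)=Df_1(y(b),a)+Df_2((y,u),(h,k)).$$
It gives $\phi_y\in\partial f_1(y(b))$ and $(\psi_y,\psi_u)\in\partial f_2(y,u)$ such that all pairs (4) satisfy
$$\ell(h)+\int_Q\psi_uk\ge0,\qquad\text{where}\quad\ell(h):=\langle\phi_y,h(b)\rangle+\int_I\langle\psi_y,h\rangle\,dt.\tag{8}$$

Since $L$ is surjective, for each $k\in U_1-u$ the solutions $h$ of (4) form a coset of $\ker L$. By (8), $\ell$ is bounded below on this coset, so $\ell$ vanishes on $\ker L$. Hence
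$$\ell=z^*\circ L\tag{9}$$
for a linear functional $z^*$ on $Z$, which is continuous because $L$ is open. Write $z^*=(z,z_0)\in L^p(I;V)\times H^*$.

In (8) we now have $\ell(h)=-z^*(Ek)$. This gives (6) for $k\in U_1-u$. Since $U_1$ is dense in $U_0$, continuity and homogeneity give (6) in full.

For $h=\chi(t)v$, identity (9) reads
$$\int_I\Big(\chi'\langle z,v\rangle+\chi\,\langle A^*z-\psi_y,v\rangle\Big)dt=\chi(b)\langle\phi_y,v\rangle-\chi(0)\langle z_0,v\rangle .$$
Taking $\chi$ with support in $(0,b)$ shows that $z_t=A^*z-\psi_y\in L^1(I;V^*)$. Arbitrary $\chi$ then give the two end values in (5).

Finally, for the special control set, put $k=-\operatorname{sgn}m-u$ in (6). Then $\int_Q(|m|+mu)\le0$. The integrand is nonnegative, so it vanishes, which is (7). ◇

**Remark 3.3** (a) Consider the *Hilbert setting*: $V=H_0^1(\Omega)$, $H=L^2(\Omega)$, $p=2$, $s\ge2$ and $W=L^2(I;V)\cap H^1(I;V^*)$. Suppose that $A(t)$ is measurable, that $\|A(t)\|\le M$, and that
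$$\langle A(t)v,v\rangle\ge\alpha\|v\|_V^2-\beta\|v\|_H^2\qquad\text{with }\alpha>0.$$
By a theorem of *Lions* [7, Chapter III], $L$ is then an isomorphism, and $\|L^{-1}\|$ is bounded in terms of $M,\alpha,\beta,b$.

If $G$ is Lipschitz and $D_2G$ is uniformly positive definite, the same constants serve for every $A_w$. So (R) is automatic for uniformly parabolic equations in this setting.

(b) As in [13], the pointwise description of the subgradient comes from Clarke's calculus. In the Hilbert setting, let $F$ be measurable in $t$ and Lipschitz on $H\times H$, uniformly in $t$. Then $(\psi_y(t),\psi_u(t))$ lies in Clarke's gradient of $F(\cdot,\cdot,t)$ at $(y(t),u(t))$ for almost all $t$ [1, Theorem 2.7.5]. If $F(\cdot,\cdot,t)$ is regular, for instance convex or $C^1$, the two components lie in the partial gradients [1, Proposition 2.3.15]. This is the form written in [13, (41)–(42)].

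The next example shows that (A0), (A1) and (A2′) alone do not imply the conclusion of Theorem 3.2.

**Example 3.4** In the Hilbert setting take $\Omega=(0,\pi)$, $U_0=U=L^2(Q)$, $B(u)=u$ and $y_0=\sin x$. Put $\Phi(a,\xi)=a\arctan(\xi/a)$ for $a>0$, and $\Phi(0,\xi)=0$. Define
$$G(\eta,\xi)=\Phi(a(\eta),\xi-1)+\Phi(a(\eta),\xi+1),\qquad a(\eta)=\frac{\eta^2}{1+\eta^2}.$$
With $\tau=\xi/a$, the partial derivatives of $\Phi$ are $\arctan\tau-\tau/(1+\tau^2)$ and $1/(1+\tau^2)$. Both are bounded, so $G$ is Lipschitz. It is smooth for $\eta\ne0$. Since $|G(\eta,\xi)|\le\pi\eta^2$, it is also differentiable where $\eta=0$.

The pair $y=\sin x$, $u=\partial_x[G(\sin x,\cos x)]$ is feasible, and $u$ is bounded. From
$$1-|\cos x|\le\sin^2x\le2a(\sin x)$$
we get $D_2G(y,y_x)\ge1/5$ in $Q$. Thus (A2′) holds by Lions' theorem.

Let $(w,\tilde u)$ be any feasible pair. Test its equation with $v_\varepsilon=\min\{1,\operatorname{dist}(x,\partial\Omega)/\varepsilon\}$. Since $w(x,t)^2\le\operatorname{dist}(x,\partial\Omega)\,\|w_x(t)\|^2_{L^2(\Omega)}$, we have
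$$\Big|\int_QG(w,w_x)\,v_\varepsilon'\Big|\le2\pi\varepsilon\,\|w_x\|^2_{L^2(Q)}\to0\qquad(\varepsilon\downarrow0).$$
It follows that
$$f(w,\tilde u):=\int_\Omega w(b)+\int_Q\tilde u=\int_\Omega y_0 .$$
This linear cost is constant on $S$, so (A0) and (A1) hold. Here $\psi_u=1$ and $K(U_0,u)=U$, so (6) forces $z=1$. But $1\notin L^2(I;H_0^1(\Omega))$, and no multiplier exists.

The last example shows that partial gradients cannot be used for every Lipschitz $F$, even for the heat equation.

**Example 3.5** In the Hilbert setting take $\Omega=(0,\pi)$, $b=1/2$, $y_0=0$ and the equation $y_t-y_{xx}-u=0$. Let $U=L^\infty(Q)$, $f_1=0$ and
$$U_0=\{u\mid\operatorname{ess\,sup}u\le2\operatorname{ess\,inf}u\},\qquad F(y,u)=\int_\Omega\big(\min\{|y|,|u|\}-y\big)\,dx .$$
The set $U_0$ is a convex cone of nonnegative functions, with interior point $1$. For feasible pairs the maximum principle gives $0\le y\le\frac12\operatorname{ess\,sup}u\le u$. Hence $f=0$ on $S$, and $(0,0)$ is optimal.

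The partial gradients at this point are $\psi_y=-1$ and $\psi_u=0$. With them, (5) gives $z\le0$ and $z\not\equiv0$. But (6) with $k=1$ requires $\int_Qz\ge0$.

**Remark 3.6** We close with the origin of the ingredients and the closest earlier proofs.

(a) Theorem 2.2 follows the scheme of *Guignard* [4] and *Staib* [13]. The infimum in Lemma 2.1 is the classical device behind the sandwich and *Mazur–Orlicz* theorems [10]. It replaces the separation of an epigraph in $X\times\mathbb R$ and the exclusion of a vertical hyperplane. Of the two inclusions proved in [13, Lemma 2.2], only one is needed. Section 2 thus shortens a known method and does not introduce a new one.

(b) The route to the control theorem in [13] passes through Theorem 2.4, Lemma 2.5 (theorems of Ky Fan and Dieudonné) and Theorems 2.6 and 2.9 of that paper. Here Lemma 2.1 and the factorization (9) replace all of these. The factorization is the classical argument for smooth problems with only equality constraints; see *Luenberger* [8]. It still works with a nonsmooth cost and a control constraint, because the set (4) is invariant under translation by $\ker L\times\{0\}$.

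(c) The second half of Lemma 3.1 is the argument of *Ekeland* [3, Theorem 2], written without the subdifferential of the norm. For the tangential inclusion, [13] quotes among others a theorem of *Penot* [11].

(d) *Jourani and Silva* [6] obtain multipliers for Gâteaux-differentiable constraints under a uniform surjectivity condition like (R). They proceed through metric regularity, exact penalization and convex subdifferential calculus. They allow nonconvex closed constraint sets, but assume that the cost is Gâteaux-differentiable at the solution. The proof of Theorem 3.2 needs no penalization, no sum rule and no differentiability of the cost.

(e) Short proofs of multiplier rules are also given by *May* [9] and by *Haeser and Santos* [5]. They concern smooth problems, with finitely many constraints and in finite dimensions respectively, and cover neither Theorem 2.2 nor Theorem 3.2.
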